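\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Output-sensitive optimization under many top-$k$-sum constraints in low dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to an additive $n\log\log m$ term, how much sorting is needed to optimize a fixed number of variables under many top-$k$-sum constraints. We consider a convex quadratic objective in $d$ variables, bounded below on a given box, and $m$ constraints on $n$ affine scenario losses. This covers conditional value at risk at several levels and second-order stochastic dominance with equally likely scenarios. Let $h\le m$ be the least number of thresholds that certify the feasibility of the optimal solution. We give a randomized algorithm that does not know $h$, is always exact, and uses $\poly(d)\,n\log(h\log 4m)+2^{\poly(d)}$ real arithmetic operations in expectation. For fixed $d$, a dominance-constrained program thus takes $O(n\log n)$ operations, and $O(n\log\log n)$ when $h$ is polylogarithmic. We also prove a lower bound of $\Omega(n\log h)$ for zero-error algebraic computation trees, already for $d=1$. For fixed $d$, the algorithm is therefore optimal in terms of $n$ and $m$, and optimal in terms of $n$ and $h$ once $h\ge\log m$.
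\end{abstract}

\section{Introduction}

Our subject is the program
\begin{equation}\label{opt}
\begin{aligned}
&\min_{z\in Z}\ g(z)\\
&\text{subject to}\ \T_{(k)}(A_jz+b_j)\le r_{jk},\qquad k\in K_j,\quad j=1,\dots,q,
\end{aligned}
\end{equation}
where $\T_{(k)}(x)$ adds up the $k$ largest entries of $x$. Here $Z\subseteq\R^d$ is a box, possibly unbounded, and $g$ is a linear or convex quadratic function that is bounded below on $Z$. Block $j$ has $n_j$ scenarios and a nonempty set of \emph{levels} $K_j\subseteq\{1,\dots,n_j\}$, listed in increasing order. We put $n=\sum_jn_j$ and $m=\sum_j|K_j|\le n$.

One level bounds the conditional value at risk (CVaR)~\cite{RU}, and a block with $K_j=\{1\}$ is a system of linear inequalities. Many levels prescribe a whole risk profile, as in adjusted expected shortfall~\cite{BMW}. If every level is present and $r_{jk}=\T_{(k)}(y)$, the block is a second-order stochastic dominance constraint with benchmark losses $y$~\cite{DR}.

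A single top-$k$-sum constraint is well understood. Projection onto it takes linear time after sorting~\cite{RC,LPDB}. Pan and Yan~\cite{PY} avoid the sort by searching for two thresholds, and they observe linear time in experiments. They name large CVaR programs as the next target. For fixed $d$, the sum of the $k$ largest affine functions can be minimized in linear time by multidimensional search~\cite{Meg,Zem,OT}, with a constant that is exponential in $d$.

Dominance constraints are usually handled by extended formulations~\cite{DR,Lue,Goe} or by cutting planes~\cite{RR,FMR}. The formulations have at least $n$ extra variables. General linear programming algorithms, including the recent strongly polynomial one~\cite{SP}, then give bounds far from linear in $n$. The cutting-plane methods sort the losses at every iterate. Combining Clarkson's algorithm~\cite{Cla} with multidimensional search gives $O(n\log^2 2m)$ for fixed $d$. In each case the bound ignores whether the optimal solution needs the sorting at all.

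We measure that need by the \emph{threshold number} $h$, the least number of thresholds that certify all constraints at the optimum. We propose \textbf{A}daptive \textbf{W}indow \textbf{S}plitting (\textbf{AWS}), which solves~\eqref{opt} exactly in an expected
\[
\poly(d)\,n\log(h\log 4m)+2^{\poly(d)}
\]
operations (Theorem~\ref{thm:main}). We also show that $\Omega(n\log h)$ operations are necessary (Theorem~\ref{thm:lower}). The factor in front of $n$ is polynomial in $d$, but the additive term is exponential, so the result concerns many scenarios and few variables. The number $h$ can be far smaller than $m$: Lemma~\ref{lem:contact} gives conditions under which it is $O(\log n)$ with all $n$ levels present.

The difficulty is that a small $h$ says nothing about points other than the optimum. The solution of a relaxation may be almost tight at every level, and checking it may take a full sort. AWS therefore approaches the optimum from \emph{inside} the feasible set. It tightens the bounds on each window of consecutive levels until they are convex in $k$, which makes them cheap to check at every point. It then splits the few windows that determine the current solution. Each such round makes progress towards the unknown certificate, so $O(h\log 2m)$ rounds suffice.

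Several tools are borrowed. We use Clarkson's reweighting~\cite{Cla}, with the large multiplier of~\cite{AKZ}, and Meiser's point location~\cite{Mei}. Preprocessing for a guessed output size comes from output-sensitive convex hulls~\cite{KS,Chan}. Writing one constraint as many smaller ones follows Chan's implicit linear programming~\cite{CHJ}. We expect that this last technique could also give the worst-case bound $O(n\log n)$ for fixed $d$, with an exponential constant. Adaptive partitions of the \emph{scenarios} give relaxations~\cite{SL}, whereas our partitions of the \emph{levels} give restrictions. To our knowledge, this inner scheme, the dependence on $h$, and the resulting bounds for~\eqref{opt} are new.

Section~\ref{sec:threshold} defines $h$ and studies the restricted and relaxed programs. Section~\ref{sec:aws} describes and analyzes AWS, and Section~\ref{sec:lower} proves the lower bound. The borrowed tools are proved, in the form that we need, in Appendix~\ref{app}.

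\textbf{Notation} We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The entries of $x$ in nonincreasing order are $\vec x_1\ge\vec x_2\ge\cdots$. The losses of block $j$ are $\ell_{ji}(z)=(A_jz+b_j)_i$, and
\[
T_{jk}(z)=\T_{(k)}(A_jz+b_j),\qquad \Phi_j(z,t)=\sum_{i=1}^{n_j}(\ell_{ji}(z)-t)_+,\qquad L=\lceil\log_2 4m\rceil .
\]
Each occurrence of $\poly(d)$ stands for some fixed polynomial. An operation is an arithmetic operation or comparison on reals, a memory access, or a uniform draw from $[0,1]$. Expectations refer only to these draws.

\section{Threshold conditions analysis}\label{sec:threshold}

We first describe feasibility by thresholds. We then derive two programs that enclose~\eqref{opt} from inside and from outside.

To break ties, write $z\prec z'$ if $(g(z),\|z\|^2)$ is lexicographically smaller than $(g(z'),\|z'\|^2)$. A convex quadratic that is bounded below on a nonempty polyhedron attains its minimum there. So every nonempty polyhedron in $Z$ has a unique best point, which we call its \emph{solution}. We denote the solution of~\eqref{opt} by $z^\star$. Both components of the key are convex. Hence $\{z:z\prec z'\}$ is convex, and
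\begin{equation}\label{eq:segment}
z\prec z'\quad\Longrightarrow\quad z'+\theta(z-z')\prec z'\quad\text{for }0<\theta\le1 .
\end{equation}

\subsection{Threshold conditions}

The formula of Rockafellar and Uryasev~\cite{RU} reads
\begin{equation}\label{eq:RU}
T_{jk}(z)=\min_{t\in\R}\{kt+\Phi_j(z,t)\},
\end{equation}
and the $k$-th largest loss attains the minimum. In particular, $T_{jk}(z)$ is concave in $k$. A threshold $t$ \emph{certifies} level $k$ of block $j$ at $z$ if
\[
kt+\Phi_j(z,t)\le r_{jk}.
\]
For one constraint, this is the test $F_r(t)\ge t$ by which~\cite{PY} recognizes a feasible input. With many constraints, one threshold can serve several levels.

If~\eqref{opt} is feasible, let $h_j$ be the least number of thresholds that together certify every level of block $j$ at $z^\star$. The \emph{threshold number} is $h=\sum_jh_j$, so $q\le h\le m$. If~\eqref{opt} is infeasible, we set $h=m$.

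\begin{lemma}\label{lem:intervals}
If~\eqref{opt} is feasible, each $K_j$ can be divided into at most $h_j$ intervals of consecutive levels such that one threshold certifies all levels of an interval at $z^\star$.
\end{lemma}
\begin{proof}
Each of the $h_j$ thresholds defines a line $k\mapsto kt+\Phi_j(z^\star,t)$. Assign each level to the lowest line, with ties going to the smaller slope. That line certifies the level, and each line receives an interval.
\end{proof}

The next lemma treats a risk profile that touches its bound at a few places and separates quadratically from it. It illustrates the definition and is not used later.

\begin{lemma}\label{lem:contact}
Let $q=1$ and $x=A_1z^\star+b_1$. Suppose there are a nonempty set $B\subseteq[n]$ and numbers $s\ge1$ and $0<\alpha\le\beta$ such that
\begin{itemize}
\item $\vec x_k-\vec x_{k'}\le\beta(k'-k+s)$ for all $k<k'$;
\item $r_{1k}-\T_{(k)}(x)\ge\alpha e^2$ for every level $k$ at distance $e\ge s$ from $B$.
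\end{itemize}
Then $h=O\big(|B|\,(s+(\beta/\alpha)\log 2n)\big)$.
\end{lemma}
\begin{proof}
For $t=\vec x_{k'}$, direct summation gives
\[
kt+\Phi_1(z^\star,t)-\T_{(k)}(x)\le|k-k'|\,|\vec x_k-\vec x_{k'}|.
\]
Let $\varepsilon=\alpha/(2\beta)$. Use the thresholds $\vec x_{k'}$ for which the distance from $k'$ to some member of $B$ is less than $s$ or has the form $\lceil(1+\varepsilon)^i\rceil$ with $i\ge0$. A level within distance less than $s$ of $B$ is certified by its own threshold. A level $k$ at distance $e\ge s$ has such a $k'$ with $|k-k'|\le\varepsilon e$. The right side above is then at most $\varepsilon e\beta(\varepsilon e+s)\le\alpha e^2$.
\end{proof}

\subsection{Restricted and relaxed conditions}

A \emph{window} is a set of consecutive levels of one block. Let $\mathcal P$ be a partition of all levels into windows. On each window, let $\check r$ be the lower convex envelope of the points $(k,r_{jk})$ of that window. We define two programs, both with objective $g$ and box $Z$:
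\begin{align}
\text{restricted:}&\qquad T_{jk}(z)\le\check r_{jk}\quad\text{for all levels};\label{eq:inner}\\
\text{relaxed:}&\qquad T_{jk}(z)\le r_{jk}\quad\text{for the levels with }\check r_{jk}=r_{jk}.\label{eq:outer}
\end{align}

\begin{lemma}\label{lem:envelope}
These programs have the following properties.
\begin{enumerate}
\item[(a)] Every point feasible for~\eqref{eq:inner} is feasible for~\eqref{opt}. It stays feasible for~\eqref{eq:inner} when a window is split.
\item[(b)] If one threshold certifies all levels of a window at $z$, then $z$ satisfies the restricted constraints of that window.
\item[(c)] Let $\hat z$ be the solution of~\eqref{eq:inner}. Then $\hat z=z^\star$ if and only if $\hat z$ is the solution of~\eqref{eq:outer}.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\check r\le r$, and the envelope of fewer points is no lower.

(b) The line $k\mapsto kt+\Phi_j(z,t)$ lies on or below the points of the window, and hence on or below their envelope. By~\eqref{eq:RU}, $T_{jk}(z)$ lies on or below this line.

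(c) The point $\hat z$ is feasible for~\eqref{opt}, so it equals $z^\star$ if it solves a relaxation. Conversely, let $\hat z=z^\star$. Every constraint omitted from~\eqref{eq:outer} is slack there, because $T_{jk}(\hat z)\le\check r_{jk}<r_{jk}$. Suppose that $z\prec\hat z$ is feasible for~\eqref{eq:outer}. A short step from $\hat z$ towards $z$ is then feasible for~\eqref{opt} and, by~\eqref{eq:segment}, better than $z^\star$. This is a contradiction.
\end{proof}

A \emph{convex run} is an array of constraints $T_{jk}(z)\le s_k$ of one block, in increasing order of $k$, where $k\mapsto s_k$ is the restriction of a convex function. Both~\eqref{eq:inner} and~\eqref{eq:outer} consist of one convex run per window. Along a run, $T_{jk}(z)-s_k$ is concave in $k$. The constraints violated at any given $z$ therefore form an interval. One binary search finds the maximum of this difference, and two more find the ends of the interval. This takes $O(L)$ evaluations of top-$k$-sums.

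\section{Adaptive Window Splitting}\label{sec:aws}

Section~\ref{subsec:tools} shows how to evaluate and optimize a few top-$k$-sums while reading only a small part of the scenarios. Section~\ref{subsec:runs} extends this to convex runs. Section~\ref{subsec:impl} presents AWS, and Section~\ref{subsec:analysis} analyzes it.

\subsection{Calculating $T_{jk}(z)$ and solving small programs}\label{subsec:tools}

Some programs below have variables $y=(z,t)\in\R^D$, where $t$ is a vector of free auxiliary variables. Their solution is the lexicographic minimizer of $(g(z),\|z\|^2,\|t\|^2)$. A subset of the constraints is \emph{determining} if it has the same solution as the whole set, or if both are infeasible. The next three lemmas are proved in Appendix~\ref{app}.

\begin{algorithm}[ht]
\caption{Reweighting}\label{alg:rw}
\DontPrintSemicolon
\KwData{$M$ polyhedral constraints in $\R^D$ and an integer $\rho\ge2$}
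Give every constraint weight $1$\;
\While{true}{
Draw $6(D+1)^2\rho$ constraints independently, in proportion to their weights\;
Solve the program that has only the drawn constraints\;
\lIf{it is infeasible, or its solution violates no constraint}{\Return this result and the sample}
\If{the violated constraints hold at most a fraction $1/(3(D+1)\rho)$ of the weight}{multiply their weights by $\rho$\;}
}
\end{algorithm}

\begin{lemma}\label{lem:rw}
Algorithm~\ref{alg:rw} returns the correct result and a determining set. It changes the weights $O(D\log_\rho M)$ times, and its expected number of iterations is $O(1+D\log_\rho M)$.
\end{lemma}

\begin{lemma}\label{lem:group}
Let $v_1,\dots,v_N\in\R^D$ and $0<\delta\le1/2$. For a number $F=(1/\delta)^{\poly(D)}$, we can compute the following in an expected $\poly(D)N\log(1/\delta)+F$ operations:
\begin{itemize}
\item a partition of the vectors into at most $F$ groups;
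\item at most $F$ simplicial cones that cover $\R^D$;
\item a label \emph{positive}, \emph{negative} or \emph{crossing} for every pair of a group and a cone.
\end{itemize}
Throughout a cone, $v_i^\top y\ge0$ for the vectors of its positive groups, and $v_i^\top y\le0$ for those of its negative groups. Its crossing groups contain at most $\delta N$ vectors in total.
\end{lemma}

A \emph{hinge program} in $y\in\R^D$ has at most $12(D+1)^2$ constraints. Each bounds a sum of \emph{hinge terms} $(v^\top(y,1))_+$ by an affine function of $y$.

\begin{lemma}\label{lem:hinge}
A hinge program with $N$ hinge terms can be solved in an expected $2^{\poly(D)}(N+1)$ operations.
\end{lemma}

We apply Lemma~\ref{lem:group} to the $n$ functions $\ell_{ji}(z)-t$, viewed as linear forms in $(z,1,t)\in\R^{d+2}$. We divide each group by blocks and store the sum of the forms in each part. These sums play the role of the cumulative sums of filtered entries in~\cite{PY}.

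\begin{lemma}\label{lem:few}
After this preprocessing, each of the following tasks takes an expected $2^{\poly(d)}\log(1/\delta)\,(\delta n+F^2)$ operations:
\begin{enumerate}
\item[(a)] solving a program with objective $g$, box $Z$ and at most $12(d+1)^2$ constraints of the form $T_{jk}(z)\le s$;
\item[(b)] evaluating $T_{jk}(z)$ for given $j$, $k$ and $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a cone $C$, define $\Phi_{j,C}$ from $\Phi_j$ as follows. Replace $(\ell_{ji}-t)_+$ by $\ell_{ji}-t$ in the positive groups and by $0$ in the negative groups. Then $\Phi_{j,C}\le\Phi_j$, with equality when $(z,1,t)\in C$. Thus
\begin{equation}\label{eq:max}
\Phi_j=\max_C\Phi_{j,C}.
\end{equation}
Each $\Phi_{j,C}$ is an affine function plus at most $\delta n$ hinge terms. It can be written down in $\poly(d)(\delta n+F)$ operations.

For given $j$ and $(z,t)$, we can evaluate $\Phi_{j,C}$ for \emph{all} cones in $\poly(d)(\delta n+F^2)$ operations. To do so, find a cone $C_0$ that contains $(z,1,t)$. For every group of block $j$, compute the sum of $\ell_{ji}(z)-t$ and the sum of $(\ell_{ji}(z)-t)_+$. The stored sums give both values, except for the crossing groups of $C_0$, which we read directly. Each $\Phi_{j,C}(z,t)$ is a sum of at most $F$ of these values.

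(a) Give each constraint its own threshold variable $t$. By~\eqref{eq:RU} and~\eqref{eq:max}, it can be replaced by the constraints $kt+\Phi_{j,C}(z,t)\le s$ over all $C$. This gives $\poly(d)F$ constraints in $\poly(d)$ variables. Run Algorithm~\ref{alg:rw} on them with $\rho=2$. The expected number of iterations is $\poly(d)\log(1/\delta)$. Each sample is a hinge program with $\poly(d)\delta n$ terms, which Lemma~\ref{lem:hinge} solves. The previous paragraph finds all violated constraints.

(b) Use the same method, with $z$ fixed, to minimize $s$ over $(s,t)$ subject to $kt+\Phi_j(z,t)\le s$. For the box take $s\ge(k/n_j)\sum_i\ell_{ji}(z)$. This bound comes from the stored sums and does not exceed $T_{jk}(z)$.
\end{proof}

\subsection{Accelerating the restricted and relaxed programs}\label{subsec:runs}

A program made of convex runs may have as many as $m$ constraints. We never list its violated constraints one by one.

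\begin{lemma}\label{lem:runs}
There is an integer $c=\poly(d)$ such that the following holds for every integer $\Lambda\ge L$. After preprocessing in an expected $\poly(d)\,n\log\Lambda+O(\Lambda^c)$ operations, we can solve any program with at most $m$ constraints, given as at most $13(d+1)^2\Lambda$ convex runs, in an expected $O(n/\Lambda+\Lambda^c)$ operations. We also obtain a determining set of at most $12(d+1)^2$ constraints.
\end{lemma}
\begin{proof}
Run Algorithm~\ref{alg:rw} in $\R^d$ with $\rho=2$. Each sample has at most $12(d+1)^2$ constraints and is solved by Lemma~\ref{lem:few}(a). In each run, the violated interval is found by $O(L)$ uses of Lemma~\ref{lem:few}(b).

The weights change $O(dL)$ times, and each change multiplies one interval per run. So the weights are constant on $O(dL)$ intervals per run, and we store them in this form. Drawing samples and updating weights then cost $\poly(d)\Lambda^2$ per iteration.

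The expected number of iterations is $O(dL)$. Since $L\le\Lambda$, Lemma~\ref{lem:few} is used $\poly(d)\Lambda^3$ times in expectation. The expected cost is therefore at most
\[
2^{\poly(d)}\Lambda^3\log(1/\delta)\,(\delta n+F^2).
\]
Since $\Lambda\ge2$, we can choose $\delta=\Lambda^{-\poly(d)}$ so that the coefficient of $n$ is at most $1/\Lambda$. Then $F=\Lambda^{\poly(d)}$, and the remaining term is at most $\Lambda^c$ for a suitable $c=\poly(d)$. Lemma~\ref{lem:group} gives the cost of the preprocessing.
\end{proof}

\subsection{Implementation}\label{subsec:impl}

Algorithm~\ref{alg:aws} makes a sequence of trials, each with a budget $\Lambda$. The \textbf{Splitting step} (lines 4--7) improves the restricted program for $\Lambda$ rounds. The \textbf{Exact step} (lines 8--9) tests the result by Lemma~\ref{lem:envelope}(c). If the test fails, the budget is squared. Once the budget is so large that we can afford to check every level, the \textbf{Final step} (lines 12--13) solves~\eqref{opt} directly.

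\begin{algorithm}[ht]
\caption{Adaptive Window Splitting (AWS)}\label{alg:aws}
\DontPrintSemicolon
\KwData{an instance of~\eqref{opt}; $c$ is the integer of Lemma~\ref{lem:runs}}
\KwResult{$z^\star$, or the statement that~\eqref{opt} is infeasible}
$\Lambda\gets qL$\;
\While{$\Lambda\le m$ and $\Lambda^{c+1}\le n$}{
Preprocess with budget $\Lambda$, and set $\mathcal P\gets\{K_1,\dots,K_q\}$\;
\For{$\Lambda$ rounds}{
Solve~\eqref{eq:inner} by Lemma~\ref{lem:runs}, and let $B$ be the determining set\;
Halve every window that has at least two levels and contains a level of $B$\;
}
Solve~\eqref{eq:inner} and~\eqref{eq:outer} by Lemma~\ref{lem:runs}\;
\lIf{both are feasible and have the same solution}{\Return this solution}
$\Lambda\gets\Lambda^2$\;
}
Preprocess with budget $\Lambda\gets\max\{L,\min\{m,\lfloor n^{1/c}\rfloor\}\}$\;
\Return the result of Algorithm~\ref{alg:rw} on the $m$ constraints of~\eqref{opt}, with $\rho=\Lambda$\;
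\end{algorithm}

Line 6 is executed whether or not~\eqref{eq:inner} is feasible. Halving divides $w$ levels into the first $\lceil w/2\rceil$ and the last $\lfloor w/2\rfloor$. When a window is created, one linear scan computes its envelope and its two convex runs.

In line 13, each sample is solved by Lemma~\ref{lem:runs}, with every constraint forming a run of its own. The violated constraints are found by evaluating all $m$ top-$k$-sums. In each block we partition the losses at the middle level by linear-time selection and recurse on both sides. This takes $O(dn+nL)$ operations in total.

\subsection{Complexity analysis of Algorithm~\ref{alg:aws}}\label{subsec:analysis}

The next lemma is the key to the analysis. It bounds the number of rounds by a property of $z^\star$ alone, wherever the intermediate solutions lie.

\begin{lemma}\label{lem:rounds}
If~\eqref{opt} is feasible, a trial with $\Lambda\ge hL$ returns $z^\star$.
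\end{lemma}
\begin{proof}
Fix the intervals of Lemma~\ref{lem:intervals}. A \emph{break} is a pair of consecutive levels of one block that lie in different intervals. There are at most $h-q$ breaks.

Call a round \emph{unsuccessful} if~\eqref{eq:inner} is infeasible or its solution differs from $z^\star$. We claim that in such a round $z^\star$ violates a constraint of $B$. Otherwise $B$ is feasible, and its solution $\hat z$ is at least as good as $z^\star$. Since $B$ is determining, $\hat z$ is the solution of~\eqref{eq:inner}. By Lemma~\ref{lem:envelope}(a), it is feasible for~\eqref{opt}, so $\hat z=z^\star$. This proves the claim.

By Lemma~\ref{lem:envelope}(b), the window of the violated constraint does not lie within one interval. It therefore contains both levels of some break, and line 6 halves it. For a fixed break, a window containing both of its levels can be halved at most $\lceil\log_2m\rceil$ times. Hence at most $(h-q)\lceil\log_2m\rceil<\Lambda$ rounds are unsuccessful.

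So some round finds $z^\star$. By Lemma~\ref{lem:envelope}(a), $z^\star$ remains the solution of~\eqref{eq:inner} after all further splits. By Lemma~\ref{lem:envelope}(c), line 9 returns it.
\end{proof}

\begin{theorem}\label{thm:main}
Let $g$ be a linear or convex quadratic function that is bounded below on the box $Z$. Algorithm~\ref{alg:aws} returns the solution of~\eqref{opt} or reports that it is infeasible, and it never errs. Its expected number of operations is at most
\[
\poly(d)\,n\log(h\log 4m)+2^{\poly(d)} .
\]
In particular, it is at most $\poly(d)\,n\log 4m+2^{\poly(d)}$ on every instance.
\end{theorem}
\begin{proof}
Correctness follows from Lemmas~\ref{lem:envelope}(c) and~\ref{lem:rw}. The expected cost of each subroutine is bounded regardless of earlier random draws. We may therefore multiply that bound by the expected number of calls.

\textbf{One trial.} Each round adds at most $12(d+1)^2$ windows, and $q\le\Lambda$. So there are at most $p=13(d+1)^2\Lambda$ windows, and Lemma~\ref{lem:runs} applies. The preprocessing and the $\Lambda+2$ solves cost $\poly(d)\,n\log\Lambda+O(\Lambda^{c+1})$, and $\Lambda^{c+1}\le n$.

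The windows created in the trial form a binary forest with at most $2p$ nodes. At each depth their sizes add up to at most $m$. Beyond depth $\log_2p$, each has size at most $m/p+1$. All envelopes thus cost $O(m\log p+p)$. Altogether, a trial costs $\poly(d)\,n\log\Lambda$.

\textbf{All trials.} Every value of $\Lambda$ tested in line 2 is at most $(hL)^2$. Indeed, the first value is $qL\le hL$. Each later value is the square of a budget that failed. Such a budget is less than $hL$, by Lemma~\ref{lem:rounds} if~\eqref{opt} is feasible, and because $\Lambda\le m=h$ otherwise. Since $\log\Lambda$ doubles from one trial to the next, all trials together cost $\poly(d)\,n\log(hL)$.

\textbf{Final step.} If this step is reached, the last value tested in line 2 has $\Lambda>m$ or $\Lambda^{c+1}>n\ge m$. In both cases
\begin{equation}\label{eq:logm}
\log m\le2(c+1)\log(hL).
\end{equation}
Now let $\Lambda$ be the budget of line 12. It satisfies $\log\Lambda=O(L)$ and
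\[
\Lambda^c\le n+L^c\le2n+2^{\poly(d)},
\]
because $L\le\log_28n$. It also satisfies $\Lambda\ge m$ or $\Lambda\ge\max\{2,\lfloor n^{1/c}\rfloor\}\ge n^{1/(2c)}$, so $\log_\Lambda m\le2c$.

By Lemma~\ref{lem:rw}, line 13 makes $\poly(d)$ iterations in expectation. Each sample has at most $6(d+1)^2\Lambda$ constraints, so Lemma~\ref{lem:runs} solves it in $O(n)+2^{\poly(d)}$ operations. Drawing the sample and finding the violated constraints cost $\poly(d)\,nL$. The Final step thus costs $\poly(d)\,nL+2^{\poly(d)}$, which is within the stated bound by~\eqref{eq:logm}.

The last assertion of the theorem follows from $h\le m$.
\end{proof}

For fixed $d$, a program with dominance constraints is therefore solved in an expected $O(n\log n)$ operations. If $h\le(\log n)^{O(1)}$, the cost is $O(n\log\log n)$. For a dominance constraint this assumes that the bounds $r_{jk}$ are given, or equivalently that the benchmark is already sorted.

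\begin{remark}
Unequal probabilities $p_{ji}>0$ need no new argument. Put the factor $p_{ji}$ on each term of $\Phi_j$, define $T_{jk}$ by~\eqref{eq:RU} for real levels $0<k\le\sum_ip_{ji}$, and let $n$ count both scenarios and levels. The proof of Theorem~\ref{thm:main} carries over, with the weighted mean in Lemma~\ref{lem:few}(b) and weighted selection in line 13. The theorem thus covers any finite family of CVaR constraints on discrete distributions.
\end{remark}

\section{Lower bound}\label{sec:lower}

We now show that the factor $\log h$ cannot be avoided, even with one variable. A zero-error randomized algebraic computation tree is a random tree that uses $+,-,\times,\div$ and sign tests and never returns a wrong answer. For given $n$ and given levels, AWS is such a tree. We use the following bound of Ben-Or~\cite{BO}: the inputs in $\R^n$ that follow one path of length $T$ form a set with $2^{O(T+n)}$ connected components.

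\begin{theorem}\label{thm:lower}
Let $4\le2h\le m\le n$ be integers. There are a set $K\subseteq[n]$ of $m$ levels and bounds $r_k$ with the following property. Every zero-error randomized algebraic computation tree that solves
\begin{equation}\label{eq:hard}
\min_{z\in\R}\ z^2\quad\text{subject to}\quad\T_{(k)}(b-z\mathbf 1)\le r_k,\quad k\in K,
\end{equation}
for all $b\in\R^n$ takes an expected $\Omega(n\log h)$ steps on some $b$ whose threshold number is at most $h$.
\end{theorem}
\begin{proof}
Let $k_s=\lfloor sn/h\rfloor$ for $s=0,\dots,h$. Let $y\in\R^n$ have the value $h+1-s$ in the positions $k_{s-1}<i\le k_s$. Choose any set $K$ of size $m$ that contains $k_{s-1}+1$ and $k_s$ for every $s\in[h]$, and put $r_k=\T_{(k)}(y)$.

If $b$ is a permutation of $y$, then $z^\star=0$, and the thresholds $1,\dots,h$ certify all levels. There are at least $(h!)^{\lfloor n/h\rfloor}=2^{\Omega(n\log h)}$ such vectors. We claim that each is an isolated point of
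\[
Y=\{b\in\R^n:\ \|b\|=\|y\|,\ \T_{(k)}(b)\le r_k\text{ for all }k\in K\}.
\]

By symmetry it suffices to consider $y$ itself. Let $y+u\in Y$, and define $\sigma_s=-\sum_{i\le k_s}u_i$ and $\sigma=\sum_{s=1}^h\sigma_s$. The constraint at level $k_s$ gives $\sigma_s\ge0$. The constraint at level $k_{s-1}+1$ gives $u_i\le\sigma_{s-1}\le\sigma$ for $k_{s-1}<i\le k_s$. Also $\sum_iu_i=-\sigma_h\ge-\sigma$. Hence $|u_i|\le n\sigma$ for all $i$. Since $y^\top u=-\sigma$, the equation $\|y+u\|=\|y\|$ gives
\[
2\sigma=\|u\|^2\le n^3\sigma^2 .
\]
So either $u=0$ or $\|u\|^2\ge4/n^3$, which proves the claim.

Fix the random choices of a tree for~\eqref{eq:hard}. Append $O(n)$ steps that accept exactly when $z^\star=0$ and $\|b\|^2=\|y\|^2$. Only points of $Y$ are accepted. Each permutation of $y$ on which the tree halts is therefore a connected component of the set of inputs that follow its path.

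There are $2^{O(T)}$ paths of length at most $T$. By Ben-Or's bound, the original tree handles at most $2^{O(T+n)}$ permutations within $T$ steps. If $h$ exceeds a suitable absolute constant, half of the permutations need $\Omega(n\log h)$ steps. For smaller $h$, each permutation needs $\Omega(n)$ steps, because level $n$ is tight and raising any unread entry would change $z^\star$. Averaging over the permutations and the random choices completes the proof.
\end{proof}

Take $h=\lfloor m/2\rfloor$ in Theorem~\ref{thm:lower}. Together with Theorem~\ref{thm:main}, this shows that for fixed $d$ and $m\ge4$ the worst-case expected complexity of~\eqref{opt} is $\Theta(n\log m)$. Among instances with threshold number at most $h$, it is $\Theta(n\log h)$ whenever $\log m\le h\le m$. For $m=n$, the hard instances are dominance constraints with benchmark $y$.

\section{Conclusion}

For a fixed number of variables, the cost of optimizing under top-$k$-sum constraints is governed by the number of thresholds that certify the optimum. AWS matches the lower bound $\Omega(n\log h)$ up to an additive $O(n\log\log m)$, with a leading factor that is polynomial in the dimension. Two questions remain open. We do not know whether the term $n\log\log m$ can be removed when $h$ is very small. We also do not know whether the additive term $2^{\poly(d)}$ can be made polynomial while the dependence on $n$ stays nearly linear. Our results are operation counts, and we have not implemented the algorithm.

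\begin{thebibliography}{99}\small
\bibitem{AKZ} S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In \emph{PODS}, 2019.
\bibitem{BO} M. Ben-Or. Lower bounds for algebraic computation trees. In \emph{STOC}, 1983.
\bibitem{BMW} M. Burzoni, C. Munari, and R. Wang. Adjusted expected shortfall. \emph{J. Banking \& Finance}, 134, 2022.
\bibitem{Chan} T. M. Chan. Output-sensitive results on convex hulls, extreme points, and related problems. \emph{Discrete Comput. Geom.}, 16, 1996.
\bibitem{CHJ} T. M. Chan, S. Har-Peled, and M. Jones. Optimal algorithms for geometric centers and depth. arXiv:1912.01639.
\bibitem{Cla} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42, 1995.
\bibitem{DR} D. Dentcheva and A. Ruszczy\'nski. Optimization with stochastic dominance constraints. \emph{SIAM J. Optim.}, 14, 2003.
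\bibitem{FMR} C. I. F\'abi\'an, G. Mitra, and D. Roman. Processing second-order stochastic dominance models using cutting-plane representations. \emph{Math. Program.}, 130, 2011.
\bibitem{Goe} M. X. Goemans. Smallest compact formulation for the permutahedron. \emph{Math. Program.}, 153, 2015.
\bibitem{HW} D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2, 1987.
\bibitem{KS} D. G. Kirkpatrick and R. Seidel. The ultimate planar convex hull algorithm? \emph{SIAM J. Comput.}, 15, 1986.
\bibitem{Lue} J. Luedtke. New formulations for optimization under stochastic dominance constraints. \emph{SIAM J. Optim.}, 19, 2008.
\bibitem{LPDB} E. Luxenberg, D. P\'erez-Pi\~neiro, S. Diamond, and S. Boyd. An operator splitting method for large-scale CVaR-constrained quadratic programs. arXiv:2504.10814.
\bibitem{Meg} N. Megiddo. Linear programming in linear time when the dimension is fixed. \emph{J. ACM}, 31, 1984.
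\bibitem{Mei} S. Meiser. Point location in arrangements of hyperplanes. \emph{Inform. and Comput.}, 106, 1993.
\bibitem{OT} W. Ogryczak and A. Tamir. Minimizing the sum of the $k$ largest functions in linear time. \emph{Inform. Process. Lett.}, 85, 2003.
\bibitem{PY} J. Pan and M. Yan. Fast projection onto the top-$k$-sum constraint. arXiv:2512.10255.
\bibitem{RU} R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. \emph{J. Risk}, 2, 2000.
\bibitem{RC} J. Roth and Y. Cui. On $O(n)$ algorithms for projection onto the top-$k$-sum sublevel set. arXiv:2310.07224.
\bibitem{RR} G. Rudolf and A. Ruszczy\'nski. Optimization problems with second order stochastic dominance constraints: duality, compact formulations, and cut generation methods. \emph{SIAM J. Optim.}, 19, 2008.
\bibitem{SL} Y. Song and J. Luedtke. An adaptive partition-based approach for solving two-stage stochastic programs with fixed recourse. \emph{SIAM J. Optim.}, 25, 2015.
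\bibitem{SP} Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.
\bibitem{Zem} E. Zemel. An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. \emph{Inform. Process. Lett.}, 18, 1984.
\end{thebibliography}

\appendix
\section{Proofs of the auxiliary lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:rw}}

This is Clarkson's argument~\cite{Cla}. Put $\nu=D+1$. Every finite set of constraints has a determining subset of size at most $\nu$. To see this, intersect each constraint with the convex set of points in the box that are strictly better than the solution, or with the whole box if there is no solution. These convex sets have no common point, so Helly's theorem applies.

When the algorithm stops, its sample is clearly determining. Let $s=6\nu^2\rho$, and consider $s+1$ independent draws. Suppose that the program formed by all draws but one has a solution that violates the remaining draw. That draw then belongs to every determining subset of the $s+1$ draws, so at most $\nu$ draws have this property. By symmetry, the expected fraction of the weight violated in an iteration is at most $\nu/(s+1)\le1/(6\nu\rho)$, where an infeasible sample counts as violating nothing. By Markov's inequality, each iteration stops or changes the weights with probability at least $1/2$.

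Fix a determining set of at most $\nu$ constraints for the whole program. In an iteration that does not stop, the solution of the sample violates one of them. Otherwise it would be both feasible for that set and at least as good as its solution, so it would solve the whole program.

After $u\ge1$ changes, some member of this set thus has weight at least $\rho^{u/\nu}$. The total weight is at most $M\exp(u/(3\nu))$. Hence $u\le\nu\ln M/(\ln\rho-1/3)=O(D\log_\rho M)$. \qed

\subsection{Proof of Lemma~\ref{lem:group}}

\textbf{Cones.} Let $R$ be a finite set of vectors that includes the coordinate vectors. The hyperplanes $v^\top y=0$ with $v\in R$ divide $\R^D$ into relatively open faces with pointed closures. Choose a point $w_f$ in each nonzero face $f$. A \emph{chain} is a possibly empty sequence of nonzero faces, each in the boundary of the previous one. The points $w_f$ of a chain generate a simplicial cone. All faces, points and chains can be listed in $(2|R|)^{\poly(D)}$ operations, because each nonzero face contains a sum of points on at most $D$ one-dimensional faces.

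Given $y\ne0$, find its face $f$ from the signs of $v^\top y$ for $v\in R$. Subtract the largest multiple of $w_f$ that keeps $y$ in the closure of $f$, and repeat. In $\poly(D)|R|$ operations, this writes $y$ as a strictly positive combination of the generators of one chain. In particular, the cones cover $\R^D$.

A vector $v$ \emph{crosses} a cone if $v^\top w>0>v^\top w'$ for two generators $w$ and $w'$. No vector of $R$ crosses any cone. If $v$ does not cross a cone, the sign of $v^\top y$ is the same for all strictly positive combinations $y$ of its generators.

The ranges $\{v:v^\top w>0>v^\top w'\}$ have VC dimension $O(D)$. We use the $\varepsilon$-net theorem~\cite{HW} with $\varepsilon=\delta/D^2$. It says that, with probability at least $1/2$, a random sample of $\poly(D/\delta)$ of the given vectors meets every range that contains more than $\varepsilon N$ of them. Put such a sample into $R$. A cone has at most $D^2$ ordered pairs of generators, so it is then crossed by at most $\delta N$ vectors. There are $M=(1/\delta)^{\poly(D)}$ generators and cones.

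\textbf{Groups.} We now classify the vectors $v_i$ by their signs on the $M$ generators, using Meiser's method~\cite{Mei}. Apply the construction above to the generators themselves, with $1/2$ in place of $\delta$. Resample until every new cone is crossed by at most half of the generators. For each new cone, record the signs of the generators that do not cross it, and recurse on those that do.

The resulting tree has degree $2^{\poly(D)}$ and depth at most $1+\log_2M$. Its size and its expected construction cost are $(1/\delta)^{\poly(D)}$. A vector $v_i$ descends one level in $\poly(D)$ operations, and its leaf determines the sign of $v_i^\top w$ for every generator $w$.

The groups are the sets of vectors that reach the same leaf. The recorded signs give the labels. The group sizes show whether every original cone is crossed by at most $\delta N$ vectors. If not, we start again, which happens with probability at most $1/2$. \qed

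\subsection{Proof of Lemma~\ref{lem:hinge}}

Let $S=12(D+1)^2$. If $N=0$, we minimize $g(z)$, $\|z\|^2$ and $\|t\|^2$ in turn. The minimizers of a convex quadratic over a polyhedron form a polyhedron. So these are three convex quadratic programs of size $\poly(D)$, and enumerating active sets solves them in $2^{\poly(D)}$ operations.

If $N\ge1$, apply Lemma~\ref{lem:group} to the vectors of the hinge terms. As in~\eqref{eq:max}, each constraint is equivalent to at most $F$ constraints, one per cone, each with at most $\delta N$ hinge terms. Run Algorithm~\ref{alg:rw} on these with $\rho=2$, and test violations directly. Each sample is a hinge program with at most $S\delta N$ terms, which we solve recursively. The expected number of recursive calls is at most $Q=\poly(D)\log(1/\delta)$.

Choose $1/\delta=\poly(D)$ so that $QS\delta\le1/2$. Then $F=2^{\poly(D)}$, and the expected work outside the recursive calls is $2^{\poly(D)}N$. This includes the calls that have no hinge terms. The expected total number of terms at depth $i$ of the recursion is at most $2^{-i}N$. Summing over $i$ proves the lemma. \qed

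\end{document}
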